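# Sharp Convergence of Shuffled Adam under Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proved that Adam without replacement approaches a neighborhood of stationarity along every sequence of data orders, under $(L_0,L_1)$-smoothness and affine noise with constants $(D_0,D_1)$, if $\beta_2$ is close enough to 1. We determine the sharp form of this theorem. For $n$ components in dimension $d$, put
$$\kappa=\min\{1,n(1-\beta_1)\}\cdot\min\{1,n(1-\beta_2)\}.$$
If $\kappa d^{1/4}\sqrt{D_1}$ is below an absolute constant, Adam reaches gradient norm $O(\kappa d^{1/4}\sqrt{D_0})$. Matching examples show that the condition and the radius are both optimal up to absolute constants. It follows that momentum enlarges the region of convergence and shrinks the limiting neighborhood. We also prove that $O(\varepsilon^{-4})$ epochs suffice to find an $\varepsilon$-stationary point, with a matching lower bound for constant step sizes and a small stability constant. The condition and the radius extend to all subquadratic smoothness conditions.

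## 1 Introduction

We study the minimization of a finite sum
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$
by Adam [2], where each epoch visits every component once. With fixed $(\beta_1,\beta_2)$ the method may diverge [3]. Even when it is stable, it may stall at a nonzero gradient [4, 5].

Wang et al. [1] gave a positive result that holds for every order of the data and lets the curvature grow with the gradient. It leaves open how large $\beta_2$ must be and how large the limiting neighborhood really is. They also ask whether momentum has a provable benefit, and whether faster growth of the curvature can be handled.

**Our contribution.**

- **The phase boundary and the radius.** We locate both up to absolute constants, simultaneously in $n,d,\beta_1,\beta_2,D_0,D_1$ (Theorems 4.1 and 6.1). The admissible range of $1-\beta_2$ exceeds the one stated in [1] by a factor of order at least $n^3d^{1/4}$.
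- **The complexity.** For fixed $\beta_1$, tuned Adam needs $O\big(d(L_0+L_1\sqrt{D_0})\Delta D_0\,\varepsilon^{-4}\big)$ epochs, where $\Delta$ is the initial gap (Corollary 4.2). Theorem 6.2 matches every factor. The bound in [1] gives nothing better than $\varepsilon^{-6}$.
- **A benefit of momentum.** The worst-case radius is proportional to $n(1-\beta_2)$ for RMSProp, and to $n^2(1-\beta_2)^2$ when $\beta_1=\beta_2$.
- **Subquadratic smoothness.** The boundary and the radius persist when the Hessian is bounded by any subquadratic function of the gradient norm (Corollary 4.3).

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the upper bounds and Section 5 outlines their proof. Section 6 gives the lower bounds and compares Adam with other methods. Sections 7 and 8 discuss scope and open problems. Complete proofs are in the appendices.

## 2 Related works

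**Adam without replacement.** After the counterexample of Reddi et al. [3], Shi et al. [4] and Zhang et al. [5] proved convergence of shuffled RMSProp and Adam for large $\beta_2$ under $L$-smoothness. The extended version [6] exhibits a convergence region and a divergence region in the $(\beta_1,\beta_2)$ plane, without locating the boundary between them. The closest result to ours is [1]. We keep its setting and its strategy of measuring descent over whole epochs.

**Relaxed smoothness.** The $(L_0,L_1)$ condition comes from [7]. With independent sampling, Adam is known to have $\varepsilon^{-4}$-type guarantees under this condition and its subquadratic extensions [8–12]. Those results count single steps, use unbiased gradients, and hold in expectation or with high probability. They do not apply to arbitrary orders. Shuffled SGD needs $O(\varepsilon^{-3})$ epochs under $L$-smoothness [18], and [19] treats generalized smoothness.

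**The bias of Adam.** For independent samples, Dereich and Jentzen [13] describe the limiting dynamics by an "Adam vector field", whose zeros need not be critical points [14]. The drift in Appendix A is a periodic analogue of that field. Epoch-level approximations of Adam appear in work on implicit bias [15, 16]. The choice $\beta_1=\beta_2$ is analyzed for nonsmooth stochastic problems in [17].

## 3 Preliminaries

**Notations.** Norms are Euclidean, and other operations on vectors act coordinatewise. We set $0/0=0$. The letters $c,C$ denote small and large positive absolute constants. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Throughout, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. Define
$$\alpha=1-\beta_1,\quad \delta=1-\beta_2,\quad \theta=\min\{1,n\alpha\},\quad h=\min\{1,n\delta\},\quad \kappa=\theta h,$$
$$\tau=\frac n\theta=\max\Big\{n,\frac1\alpha\Big\},\qquad \Gamma=\frac{\alpha}{1-\beta_1/\sqrt{\beta_2}},\qquad U=\frac{\Gamma}{\sqrt\delta},\qquad W=\sqrt d\,U .$$
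We have $h\le2\theta$ and $\Gamma\ge1$. If $\beta_1\le\beta_2$, then $\Gamma\le2$.

**Algorithm.** Epoch $k$ consists of the steps $I_k=\{(k-1)n+1,\dots,kn\}$, and $(i_t)_{t\in I_k}$ is an arbitrary permutation of $\{1,\dots,n\}$. For $t\in I_k$,
$$g_t=\nabla f_{i_t}(w_t),\qquad m_t=\beta_1m_{t-1}+\alpha g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,$$
$$u_t=\frac{m_t}{\sqrt{v_t}+\xi},\qquad w_{t+1}=w_t-\eta_ku_t .$$
Here $\xi\ge0$, and the step sizes $\eta_k>0$ are nonincreasing. We require $|m_0|\le U\sqrt{v_0}$, which covers zero initialization and the initialization used in [1]. The first iterate of epoch $k$ is $x_k=w_{(k-1)n+1}$.

**Assumption 3.1 (smoothness).** The function $f$ is bounded below. There are $L_0>0$ and $L_1\ge0$ such that, for all $i$ and all $w,w'$ with $L_1\|w'-w\|\le1$,
$$\|\nabla f_i(w')-\nabla f_i(w)\|\le(L_0+L_1\|\nabla f_i(w)\|)\,\|w'-w\|.$$

**Assumption 3.2 (affine noise).** There are $D_0\ge0$ and $D_1\ge1$ such that, for all $w$,
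$$\frac1n\sum_i\|\nabla f_i(w)\|^2\le D_1\|\nabla f(w)\|^2+D_0.$$

We write $\sigma=\sqrt{D_0}$, $\Delta=f(w_1)-\inf f$, $\bar L=L_0+L_1(\sigma+\xi)$, and
$$M=\sqrt{D_0+D_1\|\nabla f(w_1)\|^2}+\|m_0\|+\|\sqrt{v_0}\| .$$

## 4 Sharp convergence under the $(L_0,L_1)$-smooth condition

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that*
$$\kappa\, d^{1/4}\sqrt{D_1}\le c, \tag{1}$$
$$\eta_1L_1D_1\tau W(W+1/h)\le c. \tag{2}$$
*Then, for every sequence of permutations and every $T\ge1$,*
$$\min_{k\le T}\|\nabla f(x_k)\|^2\lesssim \kappa^2\sqrt d\,D_0+(\sigma+\xi)A_T+D_1A_T^2, \tag{3}$$
*where*
$$A_T=\frac{\Delta/n+\Gamma^2d\tau\bar L\,S_T+\eta_1MW/\kappa}{\sum_{k\le T}\eta_k},\qquad S_T=\delta^{-3/2}\sum_{k\le T}\eta_k^2 .$$
*If in addition*
$$m_0=0,\qquad \xi>0,\qquad \eta_1L_0W\le c\,\delta\sigma, \tag{4}$$
*then one may take $S_T=\sum_{k\le T}\eta_k^2+\eta_1^2h^{-1}\log(2+M/\xi)$ instead.*

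**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold. The following statements hold for every sequence of permutations.*

*(a) Under (1), if $\eta_k=\eta_1/\sqrt k$ with any $\eta_1>0$, then (3) holds with $A_T=O(\log T/\sqrt T)$.*

*(b) Under (1), if $\eta_k\to0$ and $\sum\eta_k=\infty$, then $\liminf_k\|\nabla f(x_k)\|\lesssim\kappa d^{1/4}\sqrt{D_0}$.*

*(c) Fix $\beta_1$ and a problem with $\sigma,\Delta>0$. Let $m_0=v_0=0$ and $L=L_0+L_1\sigma$. For all sufficiently small $\varepsilon$ and all $\xi\in[e^{-1/\varepsilon},\sigma]$, there are $\beta_2$ and a constant step size for which $\min_{k\le T}\|\nabla f(x_k)\|\le\varepsilon$ with*
$$T\lesssim \frac{\tau}{n}\cdot\frac{dL\Delta\sigma^2}{\varepsilon^4}.$$

**On the comparison with [1].** The table uses the explicit statement in [1, Appendix B.2], whose auxiliary function $g(\beta_2)$ has order $n^2\delta$ for $n\ge2$. Under (1), we have $\kappa=n^2\delta/\tau$.

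| | Wang et al. [1] | This paper |
|---|---|---|
| Condition on $\beta_2$ | $n^3\tau\,\delta\, d^{1/2}\sqrt{D_1}\le c$ | $(n^2/\tau)\,\delta\, d^{1/4}\sqrt{D_1}\le c$ |
| Limiting gradient norm | $n^{5/2}\tau\,\delta\, d^{1/2}\sqrt{D_0}$ | $(n^2/\tau)\,\delta\, d^{1/4}\sqrt{D_0}$ |
| Epochs for accuracy $\varepsilon$ | no better than $\varepsilon^{-6}$ | $\varepsilon^{-4}$ |

The momentum time scale $\tau$ moves from the numerator to the denominator. For the last row, the constants in [1] include a term of order $\eta_1^2\delta^{-2}$, and the radius forces $\delta=O(\varepsilon)$.

**On adaptivity.** As in [1], no bound on the gradient along the trajectory is assumed. The general form of the theorem allows $\xi=0$. The initial gradient enters only through $M$, which is absent from the complexity in (c).

**On more general smoothness.** The boundary and the radius do not involve $L_0$ or $L_1$. This lets them survive a weaker hypothesis.

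**Corollary 4.3.** *Let $f$ be bounded below, and let Assumption 3.2 and (1) hold. Suppose that each $f_i$ is $C^2$ and $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$, where $\ell$ is positive and nondecreasing with $\ell(s)=o(s^2)$ as $s\to\infty$. Then, for every sufficiently small constant step size $\eta$, (3) holds with $A_T=K(\eta+1/(\eta T))$. The constant $K$ is independent of $\eta$, $T$ and the permutations.*

## 5 Proof sketch

**Stage I: one coordinate.** Let $a$ and $r$ be the mean and the root mean square of one gradient coordinate over an epoch. If the iterate were frozen, $m_t$ would fluctuate around $a$ by about $\theta r$, and $\sqrt{v_t}$ would fluctuate around $r$ by about $hr$. Neither fluctuation alone reverses the long-run direction of motion. Their correlation can do so, and it contributes $\theta h=\kappa$ to the update. The progress per step is therefore about $a^2/r-\kappa|a|\ge a^2/(2r)-\kappa^2r/2$.

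Lemma B.3 proves such an inequality for an arbitrary real sequence. The key fact is that $\sqrt{v_t}$ changes only by $h^2r$ between the ends of consecutive epochs, up to an error caused by the motion of the iterate.

**Stage II: all coordinates.** Summing over coordinates gives a bias of $\kappa^2\|r\|_1\le\kappa^2\sqrt d\,\|r\|$, against progress of order at least $\|a\|^2/\|r\|$. This comparison produces $\kappa d^{1/4}$. We control the motion error by a maximal function of the past increments. The Hardy–Littlewood inequality then avoids a loss proportional to the memory length $1/\delta$, which gives the $\varepsilon^{-4}$ rate.

## 6 Lower bounds and comparison with RMSProp and SGD

Both lower bounds use the cyclic order $i_t\equiv t\pmod n$ and $m_0=v_0=0$.

**Theorem 6.1.** *Let $n\ge7$, $d\ge1$, $L_0>0$, $\bar\eta>0$ and $\xi=0$. Put $\chi=\min\{1,\kappa d^{1/4}\}$. There are problems with $L_0$-smooth components and $f$ bounded below, and starting points, such that the following hold for all step sizes with $\eta_1\le\bar\eta$.*

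*(a) For any $D_0>0$, Assumption 3.2 holds with $D_1=1$, and $\|\nabla f(w_t)\|\ge c\chi\sqrt{D_0}$ for all $t$.*

*(b) For any $D_1$ with $\chi\sqrt{D_1}\ge C$, Assumption 3.2 holds with $D_0=0$, and $\|\nabla f(w_t)\|$ is a positive constant.*

*In both cases $f(w_t)\to+\infty$ if $\sum\eta_k=\infty$.*

Thus the radius in Corollary 4.2(b) is optimal. Condition (1) is optimal once $D_1$ exceeds an absolute constant.

**Theorem 6.2.** *Let $n$ be even, $d\ge2$, $L_0,\sigma,\Delta>0$, $L_1\ge0$ and $L=L_0+L_1\sigma$. Let $0<\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Take any $(\beta_1,\beta_2)$, any constant step size, and any $0\le\xi\le\sqrt\delta\,\varepsilon^2/(d\sigma)$. There is a problem with initial gap $\Delta$, satisfying Assumptions 3.1 and 3.2 with $(D_0,D_1)=(\sigma^2,1)$, on which*
$$\|\nabla f(x_k)\|\ge\varepsilon\qquad\text{for all }k\le c\,(1-\beta_1)\frac{dL\Delta\sigma^2}{\varepsilon^4}.$$

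For fixed $\beta_1$, this matches Corollary 4.2(c). The tuning in that corollary lies in the stated range when, for example, $\xi=\varepsilon^3$.

**Finding 1: momentum improves stability and accuracy.** Take $n\ge7$, $\xi=0$, $D_0=0$ and $D_1$ large, and put $Q=d^{1/4}\sqrt{D_1}$. By Corollary 4.2(b) and Theorem 6.1(b), the largest $1-\beta_2$ that guarantees convergence has order
$$\frac1{nQ}\quad\text{if }\beta_1\le1-\frac1n,\qquad\qquad \frac1{n\sqrt Q}\quad\text{if }\beta_1=\beta_2 .$$
Between these two scales, RMSProp diverges on some problem in the class, while Adam with $\beta_1=\beta_2$ converges on all of them. When $D_0>0$ and both methods satisfy (1), the worst-case radius of Adam is of order $n(1-\beta_2)$ times that of RMSProp.

**Finding 2: Adam with small $\xi$ does not inherit the shuffling speedup.** When $L_1=0$, shuffled SGD needs $O(\varepsilon^{-3})$ epochs for every order [18]. Theorem 6.2 rules this out for Adam with a constant step size. This is compatible with the advantage of Adam shown in [1], which concerns the dependence on large gradients when $L_1>0$.

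## 7 Discussion

**Choosing the hyperparameters.** Both averaging windows should be measured in epochs. The worst-case radius is inversely proportional to the product of their lengths, where a window shorter than one epoch counts as one. In particular, momentum starts to help when $1/(1-\beta_1)$ exceeds $n$.

**Limitations.** Our optimality claims concern guarantees that hold for every order, as in [1]. Uniformly random permutations may allow better bounds in expectation. The lower bounds take $\xi$ zero or small. In those examples $f$ is bounded below, but the individual $f_i$ need not be. We do not claim that (2) and (4) are sharp, or that momentum improves the exponent of $\varepsilon$.

## 8 Conclusions and future directions

The single quantity $\kappa d^{1/4}$ determines both the stability and the attainable accuracy of shuffled Adam in the worst case. Two natural next problems are to find its counterpart for uniformly random permutations, and to treat the region $\beta_1^2\ge\beta_2$.

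## References

[1] B. Wang, Y. Zhang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, T.-Y. Liu, Z.-Q. Luo, W. Chen. Provable adaptivity of Adam under non-uniform smoothness. KDD 2024. arXiv:2208.09900.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR 2015.

[3] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[4] N. Shi, D. Li, M. Hong, R. Sun. RMSprop converges with proper hyper-parameter. ICLR 2021.

[5] Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS 2022.

[6] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[7] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR 2020.

[8] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS 2023.

[9] B. Wang et al. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. 2024.

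[10] Q. Zhang, Y. Zhou, S. Zou. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. TMLR 2025.

[11] Y. Hong, J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. NeurIPS 2024.

[12] R. Jin et al. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.

[13] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[14] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675.

[15] B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data. arXiv:2510.26303.

[16] J. Kim, D. Song, C. Yun. From geometry to generalization: Why row normalization can beat Adam and Muon. arXiv:2610.11309.

[17] Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326.

[18] L. Nguyen, Q. Tran-Dinh, D. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. JMLR 2021.

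[19] Q. He, P. Yu, Z. Chen, H. Huang. Revisiting convergence: Shuffling complexity beyond Lipschitz smoothness. arXiv:2507.08913.

[20] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR 2022.

[21] G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. Acta Math. 54 (1930).

## Appendix A. Proofs of the lower bounds

### A.1 Proof of Theorem 6.1

For an $n$-periodic real sequence $g$, let $F_\beta g$ be the periodic solution of $y_t=\beta y_{t-1}+(1-\beta)g_t$. Averages and covariances are taken over one period. Define the drift
$$\mathcal D(g)=\operatorname{avg}\frac{F_{\beta_1}g}{\sqrt{F_{\beta_2}(g^2)}} .$$
It is unchanged when $g$ is multiplied by a positive constant.

The filter $F_\beta$ preserves averages. It multiplies $e^{2\pi \mathrm ijt/n}$ by a number $T_\beta(j)$ with
$$|T_\beta(j)|^2=\frac{(1-\beta)^2}{(1-\beta)^2+4\beta\sin^2(\pi j/n)} .$$
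For $n\ge7$, this gives $|T_\beta(2)|\le|T_\beta(1)|$ and $|T_\beta(1)|\gtrsim\min\{1,n(1-\beta)\}$.

**Lemma A.1.** *For $n\ge7$ there are $n$-periodic sequences $p^1,p^2,p^3$, each of mean zero, such that $p^1+p^2+p^3=0$, $|p^j|\le2$, and*
$$\mathcal D(p^j+\gamma)\le-c_0\kappa+72\gamma\qquad(0\le\gamma\le1/8),$$
*where $c_0\in(0,1]$ is absolute.*

*Proof.* It suffices to arrange $F_{\beta_2}((p^j)^2)\ge1/16$ and $\mathcal D(p^j)\le-c_0\kappa$. Indeed, adding $\gamma$ changes the numerator of the drift by $\gamma$. By Minkowski's inequality it changes the denominator by at most $\gamma$. The ratio then changes by at most $8\gamma+64\gamma$.

Fix a small absolute constant $h_1$.

*Case I: $h\le h_1$.* Let $p^j_t=\cos s+\cos(2s+\varphi)$, where $s=2\pi t/n+2\pi j/3$. These three sequences sum to zero. For each of them,
$$p^2-1=\cos(s+\varphi)+\tfrac12\cos2s+\cos(3s+\varphi)+\tfrac12\cos(4s+2\varphi).$$
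Put $m=F_{\beta_1}p$, $v=F_{\beta_2}(p^2)$ and $K_l=T_{\beta_1}(l)\overline{T_{\beta_2}(l)}$. Choose $\varphi=\arg K_1$. Since $n\ge7$, orthogonality gives
$$\operatorname{avg}\big(m(v-1)\big)=\tfrac12\operatorname{Re}(K_1e^{-\mathrm i\varphi})+\tfrac14\operatorname{Re}(K_2e^{\mathrm i\varphi})\ge\tfrac14|K_1|\gtrsim\kappa .$$
The sequences $m$ and $v-1$ are bounded, have mean zero, and have increments $O(\alpha)$ and $O(\delta)$ respectively. Hence $|m|\lesssim\theta$ and $|v-1|\lesssim h$. Expanding $v^{-1/2}$ gives
$$\mathcal D(p)=-\tfrac12\operatorname{avg}\big(m(v-1)\big)+O(\theta h^2)\le-c\kappa$$
when $h_1$ is small. The bound $v\ge1/16$ also holds.

*Case II: $h>h_1$.* Now $\kappa\ge h_1^2/2$. We use unbalanced two-valued sequences, in the spirit of [3]. Split the cycle into three arcs of nearly equal length. Each occupies a fraction $a\in[1/4,3/7]$ of the cycle. If $J$ is the indicator of an arc, take $p=J-a$. The three sequences sum to zero, and $p^2=a^2+(1-2a)J\ge1/16$.

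Put $X=F_{\beta_1}J$, $Y=F_{\beta_2}J$ and $\Phi(y)=-(a^2+(1-2a)y)^{-1/2}$. Then $-\mathcal D(p)=\operatorname{Cov}(X,\Phi(Y))$, and $\Phi'\ge1/14$ on $[0,1]$.

Both $X$ and $Y$ are nondecreasing along the arc and nonincreasing along its complement. By Chebyshev's sum inequality, the covariance of $X$ and $\Phi(Y)$ conditional on $J$ is nonnegative. The law of total covariance gives
$$-\mathcal D(p)\ge\operatorname{Cov}(J,X)\operatorname{Cov}(J,\Phi(Y))/\operatorname{Var}J .$$

We have $J_t-Y_t=(\beta_2/\delta)(Y_t-Y_{t-1})$. A primitive of $\Phi$ is convex, so $\operatorname{avg}((Y_t-Y_{t-1})\Phi(Y_t))\ge0$ by telescoping. Thus
$$\operatorname{Cov}(J,\Phi(Y))\ge\operatorname{Cov}(Y,\Phi(Y))\ge\operatorname{Var}(Y)/14.$$
The same argument gives $\operatorname{Cov}(J,X)\ge\operatorname{Var}X$.

The first Fourier coefficient of $J$ has modulus $\sin(\pi a)/(n\sin(\pi/n))\gtrsim1$. Therefore $\operatorname{Var}X\gtrsim\theta^2$ and $\operatorname{Var}Y\gtrsim h^2$. We conclude that $-\mathcal D(p)\gtrsim\kappa^2\gtrsim\kappa$. ∎

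**Part I: a linear problem on which Adam ascends.** We construct periodic gradients $g_t=\mu+\nu_t$ with $\sum_{i=1}^n\nu_i=0$. Let $V=-\mathcal D(g)$, taken coordinatewise. We will obtain
$$\langle\mu,V\rangle>0,\qquad\|\nu_i\|\le K\|\mu\|,\qquad|\langle\nu_i,V\rangle|\le K\langle\mu,V\rangle,\qquad K=C/\chi. \tag{A.1}$$

Put $\gamma=c_0\kappa/144$ and $V_j=-\mathcal D(p^j+\gamma)\ge c_0\kappa/2$. Unused coordinates have gradient zero. If $d\le3$, one coordinate with gradient $p^1+\gamma$ gives (A.1).

If $d\ge4$, let $N=\lfloor(d-1)/3\rfloor$ and $Z=\kappa\gamma\sqrt N\gtrsim\chi^2$. For each $j$, give $N$ coordinates the gradient
$$\frac{\kappa}{V_j\sqrt N}\,(p^j+\gamma).$$
Together these coordinates contribute $3Z$ to $\langle\mu,V\rangle$, zero to $\langle\nu_i,V\rangle$, and $O(1)$ to $\|\nu_i\|^2$.

Give one more coordinate the gradient $p^1+\gamma'$. Here $\gamma'=c\chi\le1/8$ is chosen so that $72\gamma'^2\le Z$. Its velocity $V'$ satisfies $\gamma'V'\ge-Z$. Hence
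$$\langle\mu,V\rangle=3Z+\gamma'V'\ge\max\{2Z,\gamma'|V'|\}.$$
Since $\|\mu\|\ge\gamma'$ and $|\langle\nu_i,V\rangle|\le2|V'|$, (A.1) follows.

On this linear problem, $u_t$ approaches its periodic limit geometrically. So for $t\in I_k$, the iterate $w_t$ lies within a distance $\varrho$ of $w_1+n(\sum_{j<k}\eta_j)V$. The number $\varrho$ depends on the step sizes only through $\bar\eta$.

**Part II: making the objective bounded below.** Choose a smooth $\phi\ge0$ with $\phi'>0$, such that $\phi'(z)=e^z$ for $z\le-1$ and $\phi'(z)=1$ for $z\ge1$. Then $|\phi''|\lesssim\phi'$. Choose a smooth, compactly supported $\psi$ with $\psi(z)=z$ on $[-1,1]$. For a large number $A$, write $z=\langle\mu,w\rangle/A$.

For (a), rescale the gradients so that $K\|\mu\|=\sigma$, and set
$$f_i(w)=A\phi(z)+\langle\nu_i,w\rangle.$$
Assumption 3.2 holds with $(D_0,D_1)=(\sigma^2,1)$.

For (b), put $\lambda_i=\langle\nu_i,V\rangle/\langle\mu,V\rangle$, $\nu_i'=\nu_i-\lambda_i\mu$ and $\psi_i=\psi(\langle\nu_i',w\rangle/A)$. Set
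$$f_i(w)=A\Big[(1+\lambda_i)\phi(z)+\phi'(z)\Big(\psi_i-\frac1n\sum_j\psi_j\Big)\Big].$$
By (A.1), $\|\nabla f_i\|\lesssim K\phi'(z)\|\mu\|=K\|\nabla f\|$. So Assumption 3.2 holds with $D_0=0$ whenever $\sqrt{D_1}\ge CK$.

In both cases $f=A\phi(z)\ge0$. The Hessians of the components tend to zero uniformly as $A\to\infty$. Take $A$ large enough that the components are $L_0$-smooth and $A\ge\varrho\max_i\|\nu_i'\|$.

Take $w_1=s_0V$, with $s_0$ so large that $z\ge1$ on the $\varrho$-neighborhood of the ray $\{sV:s\ge s_0\}$. Since $\nu_i'\perp V$, we have $\nabla f_i=\mu+\nu_i$ on this neighborhood. By induction, Adam follows the trajectory of Part I. Thus $\nabla f(w_t)=\mu$ for all $t$, and $f(w_t)\to\infty$ when $\sum\eta_k=\infty$. ∎

### A.2 Proof of Theorem 6.2

Let $T=\lfloor c\alpha dL\Delta\sigma^2/\varepsilon^4\rfloor$, which we may assume positive. Put $N=nT$ and
$$\omega_t=\sqrt{1-\beta_2^t},\qquad X_t=\eta\sum_{j\le t}\frac{1-\beta_1^j}{\omega_j},\qquad\gamma_0=\frac{16\varepsilon^2}{\sigma(d-1)} .$$
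Write $w=(w^0,\dots,w^{d-1})$ and start at $w_1=0$. Let $\phi(z)=z$ for $z\ge\Delta/2$, and $\phi(z)=(z+\Delta/2)_+^2/(2\Delta)$ otherwise. For $\gamma\in\{0,\gamma_0\}$ and a Lipschitz function $\Theta$, define
$$z(w)=\Delta+\varepsilon w^0-\gamma\sum_{l\ge1}w^l,$$
$$f_i(w)=\phi(z(w))+\frac\sigma2(-1)^iw^0+\sum_{l\ge1}\int_0^{w^l}2\gamma\cos\Big(\Theta(s)-\frac{2\pi i}n\Big)\,ds .$$

Then $f=\phi(z)$ and the initial gap is $\Delta$. The gradient variance is at most $\sigma^2/4+4\gamma^2(d-1)\le\sigma^2$. The term $\phi(z(w))$ is $(2\varepsilon^2/\Delta)$-smooth, hence $(L/8)$-smooth. Also $\|\nabla f_i\|\ge\sigma/2-\varepsilon\ge\sigma/4$, so $L_0+L_1\|\nabla f_i\|\ge L/4$. Assumption 3.1 therefore holds if
$$2\gamma\operatorname{Lip}(\Theta)\le L/8. \tag{A.2}$$

Consider the reference run of Adam whose gradient is $\varepsilon+\frac\sigma2(-1)^t$ in coordinate 0 and $\gamma$ in every other coordinate. We will ensure that, for $t\le N$, this run satisfies $z(w_t)\ge\Delta/2$, and also $\Theta(w_t^l)=2\pi t/n$ for $l\ge1$ if $\gamma>0$. It then coincides with the true run, and $\|\nabla f(w_t)\|\ge\varepsilon$.

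In coordinate 0, let $m^\circ,u^\circ$ be generated by the gradients $\frac\sigma2(-1)^t$ alone. Their second moment is $\sigma^2\omega_t^2/4$. The partial sums of these gradients are nonpositive, and hence so are those of $m^\circ$. The weights $1/(\sigma\omega_t/2+\xi)$ decrease, so Abel summation gives $\sum_{j\le t}u_j^\circ\le0$.

Adding $\varepsilon$ changes $m_t$ by $\varepsilon(1-\beta_1^t)$ and $\sqrt{v_t}$ by at most $\varepsilon\omega_t$. Since $|m_t^\circ|\le\frac\sigma2(1-\beta_1^t)$, it changes the update by at most $8(\varepsilon/\sigma)(1-\beta_1^t)/\omega_t$. Thus
$$\varepsilon w_{t+1}^0\ge-8(\varepsilon^2/\sigma)X_t. \tag{A.3}$$

**Part I: large steps, $\eta/\omega_N\ge64\pi\gamma_0/(n\alpha L)$.** Take $\gamma=\gamma_0$. Since $\xi\le\gamma_0\omega_t$, each coordinate $l\ge1$ decreases at step $t\le N$ by at least
$$\eta(1-\beta_1^t)/(2\omega_t)\ge\alpha\eta/(2\omega_N).$$
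The piecewise linear $\Theta$ with $\Theta(w_t^l)=2\pi t/n$, extended by constants, therefore satisfies (A.2). After $t$ steps these coordinates have raised $z$ by at least $(d-1)\gamma_0X_t/2=8(\varepsilon^2/\sigma)X_t$. By (A.3), $z(w_t)\ge\Delta$.

**Part II: small steps, $\eta/\omega_N<64\pi\gamma_0/(n\alpha L)$.** Take $\gamma=0$. Concavity of $t\mapsto1-\beta_2^t$ gives $\omega_t\ge\omega_N\sqrt{t/N}$, so $X_N\le2N\eta/\omega_N$. By (A.3), $z$ falls by at most $CT\varepsilon^4/(\alpha dL\sigma^2)\le\Delta/2$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Notations

Since $h^2\le2\kappa$, condition (1) makes $h=n\delta$ smaller than any prescribed absolute constant. We assume this throughout. Put $b=\beta_2^n$, so that $h/2\le1-b\le h$.

Let $\operatorname{avg}_k$ denote the average over $t\in I_k$. Coordinatewise, define
$$a_k=\operatorname{avg}_kg_t,\qquad r_k=\sqrt{\operatorname{avg}_kg_t^2},\qquad\bar u_k=\operatorname{avg}_ku_t,\qquad q_k=\sqrt{\operatorname{avg}_ku_t^2},$$
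$$\rho_k=\sqrt{v_{kn}},\qquad\varphi_k=\frac{a_k}{\rho_k+\xi},\qquad p_k=\frac{r_k}{\rho_k+\xi}.$$
Note that $|\varphi_k|\le p_k$. Set $p_0=0$. For $k\le0$, set $a_k=m_0$ and $r_k=\sqrt{v_0}$. The recent variation of the gradients is measured, again coordinatewise, by
$$E_k=\sup_{j\ge1}\frac{b^{j/4}}j\big(|a_k-a_{k-j}|+|r_k-r_{k-j}|\big).$$

For the objective, put
$$\mu_k=\nabla f(x_k),\qquad B_k=\sqrt{D_0+D_1\|\mu_k\|^2},\qquad G_k=\frac{\|\mu_k\|^2}{B_k+\xi}.$$

For a nonnegative sequence $(y_k)_{k\ge1}$, extended by zero, let $y_k^*=\sup_{j\ge1}\frac1j\sum_{i=0}^{j-1}y_{k-i}$. The discrete Hardy–Littlewood maximal inequality [21] states that
$$\sum_{k\le T}(y_k^*)^2\le4\sum_{k\le T}y_k^2. \tag{HL}$$

### B.2 A stronger statement

**Theorem B.1.** *Under the hypotheses of Theorem 4.1, with the corresponding $S_T$,*
$$\frac{f(x_{T+1})-f(x_1)}n+c\sum_{k\le T}\eta_kG_k\le C\Big[\frac{\kappa^2\sqrt d\,\sigma^2}{\sigma+\xi}\sum_{k\le T}\eta_k+\Gamma^2d\tau\bar LS_T+\frac{\eta_1MW}\kappa\Big]. \tag{B.1}$$
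*The inequality in Assumption 3.1 is needed only at the base points $w=x_1,\dots,x_T$.*

This implies (3). Indeed, $G_k\le F$ gives $\|\mu_k\|^2\le2F(\sigma+\xi)+D_1F^2$. Apply this with $F=C(\kappa^2\sqrt d\,\sigma^2/(\sigma+\xi)+A_T)$, and use $D_1\kappa^2\sqrt d\le1$.

### B.3 Auxiliary lemmas

Both lemmas concern one coordinate and an arbitrary real sequence $(g_t)$. The first collects standard estimates; compare [1, 20].

**Lemma B.2.** *We have $|m_t|\le U\sqrt{v_t}$ and $p_k+q_k\lesssim U$. If $m_0=0$ and $\xi>0$, then*
$$\sum_{k\le K}(p_k^2+q_k^2)\lesssim\Gamma^2\big(K+h^{-1}\log(1+\rho_K/\xi)\big).$$

*Proof.* Let $\lambda=\beta_1/\sqrt{\beta_2}$. From $v_t\ge\beta_2^tv_0$ and $v_t\ge\delta\beta_2^{t-s}g_s^2$ we get
$$|m_t|\le\Big(\lambda^tU+\frac\alpha{\sqrt\delta}\sum_{j<t}\lambda^j\Big)\sqrt{v_t}=U\sqrt{v_t}.$$
Also $\rho_k^2\ge bhr_k^2$, so $p_k\lesssim h^{-1/2}\le U$.

For the second claim, let $V_t=v_t+\xi^2$. Then $\delta g_t^2/V_t\le\log(V_t/(\beta_2V_{t-1}))$. Summing gives
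$$\frac1n\sum_{t\le Kn}\frac{g_t^2}{V_t}\lesssim K+h^{-1}\log(1+\rho_K/\xi).$$
Now $p_k^2\le b^{-1}\operatorname{avg}_k(g_t^2/V_t)$ and $|u_t|\le\alpha\sum_{s\le t}\lambda^{t-s}|g_s|/\sqrt{V_s}$. Young's convolution inequality finishes the proof. ∎

**Lemma B.3 (progress in one coordinate).** *There are numbers $\Psi_k\ge0$, with $\Psi_0\le p_1r_1$, such that for all $k\ge1$,*
$$a_k\bar u_k\ge\frac12a_k\varphi_k-C\kappa^2\frac{r_k^2}{r_k+\xi}-\frac C\theta E_k(p_k+p_{k-1}+q_k)+\Psi_k-\Psi_{k-1}.$$

*Proof.* Fix $k$ and omit this subscript where convenient. If $\rho=0$, then $m_0$, $v_0$ and all gradients so far vanish. The claim is then trivial for the $\Psi_k$ defined in Step 3. Assume $\rho>0$.

**Step 1: the second moment.** Write $\rho_k^2=b\rho_{k-1}^2+(1-b)\tilde r_k^2$. Here $\tilde r_k^2$ is an average of the $g_t^2$, $t\in I_k$, with weights in $[b/n,1/(bn)]$. Thus $|\tilde r_k-r_k|\le hr_k$. Setting $\tilde r_k=r_k$ for $k\le0$, we have
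$$\rho^2=\sum_{j\ge0}(1-b)b^j\tilde r_{k-j}^2 . \tag{B.2}$$
Moreover, $|\tilde r_{k-j}-r|\le hr+2Ejb^{-j/4}$ and $\sum_j(1-b)b^{j/2}j^2\lesssim h^{-2}$. Minkowski's inequality gives
$$|\rho-r|\le hr+CE/h. \tag{B.3}$$

Suppose $r>0$. For $0\le j\le r/(4(hr+E))$ we have $b^j\ge3/4$ and $r_{k-j}\ge r/2$. Keeping only these terms in (B.2) gives
$$hr^3/\rho^2\lesssim hr+E. \tag{B.4}$$
This also holds when $r=0$.

For $(k-1)n\le t\le kn$ we have $bv_t\le\rho^2\le v_t+hr^2$. Hence $|\rho-\sqrt{v_t}|/\rho\le2h+hr^2/\rho^2$, and (B.4) gives
$$r\,|\rho-\sqrt{v_t}|/\rho\lesssim hr+E. \tag{B.5}$$

Between the ends of consecutive epochs there is a better estimate:
$$r\,|\rho-\rho_{k-1}|/\rho\lesssim h^2r+E. \tag{B.6}$$
If $\rho<r/2$, then (B.3) forces $hr\lesssim E$, and (B.5) suffices. If $\rho\ge r/2$, use the identity $\rho^2-\rho_{k-1}^2=\frac{1-b}b(\tilde r^2-\rho^2)$. It bounds the left side of (B.6) by $Ch|\tilde r-\rho|$, and (B.3) applies.

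**Step 2: the first moment.** Split $m_t=\bar m_t+z_t$. The part $\bar m$ starts at $m_0$ and is the exponential average of the sequence that equals $a_j$ on $I_j$. The part $z$ starts at 0 and is the exponential average of the centered sequence, which equals $g_t-a_j$ on $I_j$.

Let $N_t$ and $Z_t$ be the partial sums of the centered sequence and of $z$, both zero for $t\le0$. Then
$$|N_t|\le nr_j\ \ (t\in I_j),\qquad Z_t=\alpha\sum_{i\ge0}\beta_1^iN_{t-i},\qquad z_t=\alpha(N_t-Z_{t-1}).$$

For $(k-1)n\le t\le kn$ and $j\ge1$, the exponential average at time $t$ gives epoch $k-j$ total weight at most $\pi_j=(1-\beta_1^n)\beta_1^{n(j-1)}$. We have $\beta_1^nb^{-1/4}\le\beta_1^{n/2}$ and $1-\beta_1^{n/2}\asymp1-\beta_1^n\asymp\theta$. Therefore $\sum_j\pi_jjb^{-j/4}\lesssim1/\theta$. For these $t$ it follows that
$$|\bar m_t-a|\lesssim E/\theta,\qquad|Z_t|/n\le r+CE/\theta. \tag{B.7}$$

If $n\alpha\le1$, the formula for $z_t$ now gives $|z_t|\lesssim\theta r+E$ on $I_k$. If $n\alpha>1$, then $\theta=1$, and exchanging the order of summation gives
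$$\operatorname{avg}_k|z_t|\le r+\sum_{j\ge1}\beta_1^{n(j-1)}r_{k-j}\lesssim r+E.$$
In both cases,
$$\operatorname{avg}_k|m_t|\le|a|+C\theta r+CE/\theta. \tag{B.8}$$

Let $Y_j$ be the projection of $Z_{jn}/n$ onto $[-r_j,r_j]$, so $Y_0=0$. From (B.7) and $|r-r_{k-1}|\le2E$, we obtain
$$\operatorname{avg}_km_t=a+Y_k-Y_{k-1}+O(E/\theta). \tag{B.9}$$

**Step 3: the potential.** Put $\Psi_0=|\varphi_1|r_1$, and put $\Psi_j=\varphi_jY_j+|\varphi_j|r_j\ge0$ for $j\ge1$. We claim that
$$\varphi\,(Y_k-Y_{k-1})\ge\Psi_k-\Psi_{k-1}-C\kappa|\varphi|r-CE(p+p_{k-1}). \tag{B.10}$$
For $k=1$ this is immediate. For $k\ge2$, write
$$\varphi-\varphi_{k-1}=\frac{a-a_{k-1}}{\rho+\xi}+\varphi_{k-1}\frac{\rho_{k-1}-\rho}{\rho+\xi}.$$
By (B.6), $r|\varphi-\varphi_{k-1}|\lesssim Ep+|\varphi_{k-1}|(h^2r+E)$. In the $h^2r$ term, use $|\varphi_{k-1}|\le|\varphi|+|\varphi-\varphi_{k-1}|$ and absorb the second part into the left side. Since $h^2\le2\kappa$, we get
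$$r|\varphi-\varphi_{k-1}|\lesssim\kappa|\varphi|r+E(p+p_{k-1}).$$
Finally,
$$\Psi_k-\Psi_{k-1}-\varphi(Y_k-Y_{k-1})\le(r+r_{k-1})|\varphi-\varphi_{k-1}|+p_{k-1}|r-r_{k-1}| .$$
Using $|r-r_{k-1}|\le2E$ once more proves (B.10).

**Step 4: conclusion.** We have the identity $au_t-\varphi m_t=\varphi(\rho-\sqrt{v_t})u_t$. Multiplying (B.5) by $|a|/r\le1$ gives $|au_t-\varphi m_t|\lesssim(h|a|+E)|u_t|$. Because $h$ is small, this implies
$$|au_t-\varphi m_t|\lesssim h|\varphi m_t|+E|u_t|.$$
Average over $I_k$ and apply (B.8)–(B.10):
$$a\bar u\ge(1-Ch)a\varphi-C\kappa|\varphi|r-\frac C\theta E(p+p_{k-1}+q)+\Psi_k-\Psi_{k-1}.$$
Since $|\varphi|r=\sqrt{a\varphi\cdot rp}$, we have $C\kappa|\varphi|r\le\frac14a\varphi+C^2\kappa^2rp$. By (B.3), $r+\xi\le2(\rho+\xi)+CE/h$, and so
$$rp\le\frac{2r^2}{r+\xi}+\frac{CEp}h .$$
The lemma follows from $\kappa^2/h\le1$ and $Ch\le1/4$. ∎

### B.4 Proof of Theorem B.1

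The quantities of Section B.1 are now vectors, and sums over $k$ run from 1 to $T$. Define
$$s_k=\Big(\frac1n\sum_i\nabla f_i(x_k)^2\Big)^{1/2}\in\mathbb R^d,\qquad R_k=\|s_k\|\le B_k,\qquad H_k=L_0+L_1R_k,$$
$$y_k=\sqrt d+\|p_k\|+\|p_{k-1}\|+\|q_k\|,\qquad P_k=n\eta_ky_k,\qquad e_k=H_kP_k,\qquad\mathcal E=\sum_kH_kP_k^2 .$$
Lemma B.2 gives $y_k\lesssim W$, so (2) implies $L_1P_k\le h/8$. Note also that $n\sum_k\eta_ke_k\le\mathcal E$.

**Step 1: one epoch.** The path length of epoch $k$ is at most $P_k$. Assumption 3.1 at $x_k$ and Minkowski's inequality give
$$\|a_k-\mu_k\|,\quad\|r_k-s_k\|,\quad\|\mu_{k+1}-\mu_k\|,\quad\|s_{k+1}-s_k\|\ \le\ e_k. \tag{B.11}$$
In particular,
$$H_{k+1}\ge(1-h/8)H_k\ge b^{1/4}H_k. \tag{B.12}$$
Integrating $\nabla f$ along the segment from $x_k$ to $x_{k+1}$ and using (B.11), we obtain
$$f(x_{k+1})-f(x_k)\le-n\eta_k\langle a_k,\bar u_k\rangle+\tfrac32H_kP_k^2. \tag{B.13}$$

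**Step 2: the variation term.** Define the vectors
$$\zeta_1=\frac{|a_1-\mu_1|+|r_1-s_1|}{\sqrt{H_1}},\qquad\zeta_k=\frac{|a_k-a_{k-1}|+|r_k-r_{k-1}|}{\sqrt{H_k}}\quad(k\ge2).$$
By (B.11) and (B.12), $\sum_k\|\zeta_k\|^2\lesssim\mathcal E$. Telescoping the differences in the definition of $E_k$ and using (B.12) gives, coordinatewise,
$$E_k\le\sqrt{H_k}\,\zeta_k^*+b^{k/4}\big(|\mu_1-m_0|+|s_1-\sqrt{v_0}|\big).$$
The vector in parentheses has norm at most $2M$. Apply Cauchy–Schwarz, and then (HL) in each coordinate:
$$\sum_kP_k\|E_k\|\lesssim\mathcal E+n\eta_1WM/h. \tag{B.14}$$

**Step 3: the progress term.** For $0\le j<k$, (B.11) and (B.12) give
$$\|r_{k-j}\|\le R_k+2(j+1)b^{-j/4}H_kP_k^*.$$
Sum (B.2) over coordinates, insert this bound, and use $L_1P_k^*\le h$. The result is
$$\|\rho_k\|\lesssim R_k+\lambda_k+b^{k/2}M,\qquad\text{where }\lambda_k=L_0P_k^*/h .$$
We claim that
$$G_k\lesssim\langle a_k,\varphi_k\rangle+e_k+b^{k/2}M+\lambda_k\mathbf 1\{\lambda_k>\sigma\}. \tag{B.15}$$
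If $\max\{\lambda_k,b^{k/2}M\}>B_k$, this follows from $G_k\le B_k$ and $\sigma\le B_k$. Otherwise $\|\rho_k\|\lesssim B_k$, and then
$$\langle a_k,\varphi_k\rangle\gtrsim\frac{\|a_k\|^2}{B_k+\xi}\ge G_k-2e_k,$$
where we used (B.11) and $\|\mu_k\|\le B_k$.

**Step 4: the bias term.** The function $x^2/(x+\xi)$ is 1-Lipschitz on $[0,\infty)$. It is bounded by $x$, and by $x^2/\xi$ if $\xi>0$. Hence, summing over coordinates $l$,
$$\sum_l\frac{r_{k,l}^2}{r_{k,l}+\xi}\lesssim\sqrt d\Big(\frac{B_k^2}{B_k+\xi}+e_k\Big)\le\sqrt d\Big(\frac{\sigma^2}{\sigma+\xi}+D_1G_k+e_k\Big). \tag{B.16}$$

**Step 5: summation.** Apply Lemma B.3 to each coordinate in (B.13), and sum over $k$. The potentials are nonnegative and the step sizes are nonincreasing. So the potential terms contribute at most
$$n\eta_1\|\Psi_0\|_1\le P_1(M+e_1)\lesssim n\eta_1WM+\mathcal E.$$
Insert (B.14)–(B.16). Condition (1) absorbs the term $\kappa^2\sqrt d\,D_1G_k$, which leaves
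$$\frac{f(x_{T+1})-f(x_1)}n+c\sum_k\eta_kG_k\le C\Big[\frac{\kappa^2\sqrt d\,\sigma^2}{\sigma+\xi}\sum_k\eta_k+\frac{\eta_1MW}\kappa+\frac{\mathcal E}{n\theta}+\sum_k\eta_k\lambda_k\mathbf 1\{\lambda_k>\sigma\}\Big].$$

From $B_k^2=\sigma^2+D_1G_k(B_k+\xi)$ we get $B_k\le\sigma+\xi+2D_1G_k$. Thus $H_k\le\bar L+2L_1D_1G_k$, and
$$\frac{\mathcal E}{n\theta}\le\tau\bar L\sum_k\eta_k^2y_k^2+C\eta_1L_1D_1\tau W^2\sum_k\eta_kG_k .$$
Condition (2) absorbs the last term. It remains to show that
$$\tau\bar L\sum_k\eta_k^2y_k^2+\sum_k\eta_k\lambda_k\mathbf 1\{\lambda_k>\sigma\}\lesssim\Gamma^2d\tau\bar LS_T. \tag{B.17}$$

*The general case.* We have $y_k^2\lesssim\Gamma^2d/\delta$ and $\lambda_k\lesssim L_0W\eta_k^*/\delta$. By (HL), $\sum_k\eta_k\eta_k^*\le2\sum_k\eta_k^2$. This proves (B.17) with $S_T=\delta^{-3/2}\sum_k\eta_k^2$.

*Under (4).* Now $L_0P_k\le h\sigma$. Hence $\lambda_k\le\sigma$, and the second sum in (B.17) vanishes. Also $e_k\le h(\sigma+R_k)$. Induction with (B.11) gives $\|r_k\|\le2M(1+h)^k$, so $\|\rho_k\|\lesssim M(1+h)^k$. For every $K\le T$, Lemma B.2 then gives
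$$\sum_{k\le K}y_k^2\lesssim\Gamma^2d\big(K+h^{-1}\log(2+M/\xi)\big).$$
Abel summation against the nonincreasing weights $\eta_k^2$ proves (B.17) with the second choice of $S_T$. This completes the proofs of Theorems B.1 and 4.1. ∎

### B.5 Proofs of the corollaries

**Corollary 4.2(a) and (b).** By Lemma B.2, the state at the start of every epoch is an admissible initialization. Since $\eta_k\to0$, condition (2) holds from some epoch onward. Restarting Theorem 4.1 there gives (a). The constant is uniform because the earlier epochs have only finitely many possible orders.

For (b), restart at arbitrarily late epochs and use $\sum_{k\le T}\eta_k^2/\sum_{k\le T}\eta_k\to0$.

**Corollary 4.2(c).** For a small absolute constant $c'$, take
$$\delta=\frac{c'\varepsilon}{n\theta d^{1/4}\sigma},\qquad\eta=\frac{c'\varepsilon^2}{d\tau L\sigma},\qquad T=\Big\lceil\frac{\tau dL\Delta\sigma^2}{c'^2n\varepsilon^4}\Big\rceil.$$
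As $\varepsilon\to0$, we have $\Gamma\to1$, $W=O(\varepsilon^{-1/2})$, and $h^{-1},\kappa^{-1}=O(\varepsilon^{-1})$. So (1), (2) and (4) hold for small $\varepsilon$.

Moreover, $\bar L\le2L$, $S_T\le2\eta^2T$ and $MW/(\kappa T)=O(\varepsilon^{5/2})$. Therefore $A_T\lesssim c'\varepsilon^2/\sigma$. Since $\kappa^2\sqrt d\,D_0=c'^2\varepsilon^2$, the right side of (3), including its absolute constant, is at most $\varepsilon^2$. ∎

**Corollary 4.3.** We localize to a sublevel set, following the idea of [8]. Let $\mathcal S=\{f\le f(w_1)+1\}$. For $w\in\mathcal S$, put
$$X=1+\max_i\|\nabla f_i(w)\|\le1+\sqrt n\,\big(\sigma+\sqrt{D_1}\|\nabla f(w)\|\big).$$
A first-exit argument along segments shows that all $\|\nabla f_i\|\le2X$ on the ball of radius $X/\ell(2X)$ around $w$. The Hessians are therefore bounded by $\ell(2X)$ on that ball.

One gradient step with step size $1/\ell(2X)$ gives $\|\nabla f(w)\|^2\le2\ell(2X)(\Delta+1)$. Since $\ell(s)=o(s^2)$, the quantity $X$ is bounded on $\mathcal S$ by some $\bar X$. The same first-exit argument shows that Assumption 3.1 holds at all base points in $\mathcal S$, with $L_0=\ell(2\bar X)$ and $L_1=L_0/\bar X$.

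Let $c,C$ be the constants in (B.1). Take $\eta$ small enough that (2) holds and $Cn\eta MW/\kappa\le1$. Put
$$F=\frac{\kappa^2\sqrt d\,\sigma^2}{\sigma+\xi}+\Gamma^2d\tau\bar L\delta^{-3/2}\eta.$$
Suppose that $cG_k>CF$ for all $k\le T$. If $x_1,\dots,x_k\in\mathcal S$, then (B.1) with horizon $k$ gives $x_{k+1}\in\mathcal S$. By induction, (B.1) holds with horizon $T$. Whether or not this supposition holds, we therefore have
$$\min_{k\le T}G_k\lesssim F+\frac{\Delta+1}{n\eta T}.$$
The conversion stated after Theorem B.1 gives the claim. ∎
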